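# On the order of the updates in primal-dual splitting with cocoercive, maximal monotone and linear composite terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Condat's primal-dual method has two versions, according to which variable is updated first. We compare their error-free iterates for arbitrary maximal monotone and cocoercive operators. Under the usual step-size condition, with a common starting point and common relaxation parameters in $[0,1]$, they stay forever within a multiple of the first step length from each other. The multiple depends only on $\tau\sigma\|L\|^2$. A variant covers the two orders of Douglas–Rachford splitting, whose orbits were known to be conjugate when one operator is affine. For several primal and dual blocks, we show that two update orders obey such a bound on all problems with admissible step sizes if and only if they have the same circulation around every cycle of the coupling graph. Otherwise the bound fails on convex quadratic problems, and on linear monotone problems one unrelaxed order can need quadratically more iterations than the other. This exponent is optimal.

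## 1 Introduction – Problem Formulation

Throughout, $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces and $\mathcal Z=\mathcal X\times\mathcal Y$. The resolvent of a maximal monotone operator $A$ is $J_A=(I+A)^{-1}$. For $\beta\ge0$, an operator $C$ is $\beta^{-1}$-cocoercive if $\|Cx-Cx'\|^2\le\beta\langle Cx-Cx',x-x'\rangle$ for all $x,x'$. For $\beta=0$ this means that $C$ is constant. The standard facts that we use are in [4].

We study the problem

$$\text{Find }(\hat x,\hat y)\in\mathcal Z\text{ such that}\quad \begin{pmatrix}0\\0\end{pmatrix}\in\begin{pmatrix}A\hat x+C\hat x+L^*\hat y\\ B\hat y+D\hat y-L\hat x\end{pmatrix},\tag{1}$$

where

- $A$ and $B$ are maximal monotone on $\mathcal X$ and $\mathcal Y$, respectively.
- $C:\mathcal X\to\mathcal X$ is $\beta^{-1}$-cocoercive and $D:\mathcal Y\to\mathcal Y$ is $\beta'^{-1}$-cocoercive.
- $L:\mathcal X\to\mathcal Y$ is bounded and linear.
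- The solution set $\Omega$ may be empty, unless we say otherwise.

With $A=\partial G$, $B=\partial H^*$, $C=\nabla F$ and $D=0$, this is the optimality system for minimizing $F(x)+G(x)+H(Lx)$, treated by Condat [1]. The term $D$ accounts for an infimal convolution, and the operator setting is that of Vũ [2].

Condat gives two algorithms for this problem, one starting with the primal variable and one with the dual variable. He observes that they converge under the same conditions and that nothing a priori favors either [1, Sect. 4]. This says nothing about their behavior on a given problem. They are nonexpansive in different norms, and at each iteration they disagree by an amount comparable to the step taken. The steps can add up to a long path: for $\mathcal X=\mathcal Y=\mathbb R$, $L=\epsilon$ and all other terms zero, a first step of order $\epsilon$ begins a spiral of length of order $1/\epsilon$. We therefore ask: *can the order of the updates change the trajectory, or the speed, on some problem?*

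For two blocks, we show that the disagreements never accumulate beyond a fixed multiple of the first step. For more blocks, the answer is decided by one integer for each cycle of the coupling graph.

Sect. 2 recalls the two algorithms and discusses earlier comparisons. Sect. 3 states and proves the two-block theorem. Sect. 4 classifies the update orders for any number of blocks.

## 2 The Two Algorithms

Fix $\tau,\sigma>0$ and relaxation parameters $\rho_n$. We consider the error-free iterations.

**Algorithm 1.** From $z_0=(x_0,y_0)$, iterate, for $n\ge0$,

$$\left|\begin{array}{l}1.\quad \tilde x_{n+1}=J_{\tau A}(x_n-\tau Cx_n-\tau L^*y_n)\\ 2.\quad \tilde y_{n+1}=J_{\sigma B}(y_n-\sigma Dy_n+\sigma L(2\tilde x_{n+1}-x_n))\\ 3.\quad z_{n+1}=\rho_n(\tilde x_{n+1},\tilde y_{n+1})+(1-\rho_n)z_n\end{array}\right.$$

**Algorithm 2.** From $z'_0=(x'_0,y'_0)$, iterate, for $n\ge0$,

$$\left|\begin{array}{l}1.\quad \tilde y'_{n+1}=J_{\sigma B}(y'_n-\sigma Dy'_n+\sigma Lx'_n)\\ 2.\quad \tilde x'_{n+1}=J_{\tau A}(x'_n-\tau Cx'_n-\tau L^*(2\tilde y'_{n+1}-y'_n))\\ 3.\quad z'_{n+1}=\rho_n(\tilde x'_{n+1},\tilde y'_{n+1})+(1-\rho_n)z'_n\end{array}\right.$$

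Introduce the primal and dual reflections

$$S(x,y)=\big(2J_{\tau A}(x-\tau Cx-\tau L^*y)-x,\ y\big),\qquad R(x,y)=\big(x,\ 2J_{\sigma B}(y-\sigma Dy+\sigma Lx)-y\big).$$

Both fix every point of $\Omega$. The unrelaxed iteration maps are $T_1=\frac12(I+RS)$ and $T_2=\frac12(I+SR)$. With $\lambda_n=\rho_n/2$, the algorithms read

$$z_{n+1}=(1-\lambda_n)z_n+\lambda_nRSz_n,\qquad z'_{n+1}=(1-\lambda_n)z'_n+\lambda_nSRz'_n.\tag{2}$$

For $z=(x,y)$, set

$$\|z\|_0^2=\tfrac1\tau\|x\|^2+\tfrac1\sigma\|y\|^2,\qquad \|z\|_1^2=\|z\|_0^2-2\langle Lx,y\rangle,\qquad \|z\|_2^2=\|z\|_0^2+2\langle Lx,y\rangle.$$

With $\gamma=\sqrt{\tau\sigma}\,\|L\|$, we have

$$(1-\gamma)\|z\|_0^2\le\|z\|_i^2\le(1+\gamma)\|z\|_0^2,\qquad i=1,2.\tag{3}$$

When $\gamma<1$, we write $\chi=\sqrt{(1+\gamma)/(1-\gamma)}$. Our step-size assumption is that $\gamma\le1$ and that, for some $\kappa\in[0,1]$,

$$\boxed{\ \beta\|x\|^2+\beta'\|y\|^2\le2\kappa\|z\|_1^2\quad\text{for every }z=(x,y).\ }\tag{4}$$

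Changing $y$ to $-y$ shows that (4) then holds for $\|\cdot\|_2$ too. If $\beta'=0$, Condat's condition $1/\tau-\sigma\|L\|^2>\beta/2$ gives $\gamma<1$ and (4) with $\kappa=\frac\beta2(1/\tau-\sigma\|L\|^2)^{-1}<1$. If $\gamma=1$, then $\|\cdot\|_1$ and $\|\cdot\|_2$ are understood as seminorms.

### 2.1 Relationship to Existing Results

The norms $\|\cdot\|_1,\|\cdot\|_2$ come from the proximal point interpretation, due to He and Yuan [5], of the Chambolle–Pock method [3]. The factorization (2) is in the spirit of the equivalence between that method and Douglas–Rachford splitting [6]. To our knowledge, earlier comparisons of update orders either give exact identities under a structural assumption, or compare worst cases over a class of problems.

#### 2.1.1 Case of an affine reflection

If $R$ is affine and $z_0=Rz'_0$, then (2) gives $z_n=Rz'_n$ for all $n$. For Douglas–Rachford splitting, this conjugacy is due to Bauschke and Moursi [7, Proposition 2.4], who also show that it fails for nonlinear operators. Yan and Yin [8] prove its counterpart for ADMM with one quadratic term. Lessard and Udell [9] give an algebraic theory of exact equivalence between algorithms. Theorem 1 shows that the conjugacy survives, up to a uniformly bounded defect, with no affine assumption.

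#### 2.1.2 Case $C=D=0$, $L=I$, $\tau\sigma=1$

Here the algorithms reduce to the two orders of Douglas–Rachford splitting. For convex functions, Nguyen, Suh, Jiang and Ma [10] show that the two orders have the same worst-case rate for the primal-dual gap, whereas the two orders of Davis–Yin splitting do not. Such results do not compare the orders on one problem. Corollary 1 below does so, for any two maximal monotone operators.

## 3 Comparison of the Trajectories

Suppose that $\gamma<1$, that $\Omega\ne\emptyset$ and that $\rho_n=\rho$ is constant. We then measure the speed of Algorithm $i$ *on the given problem* by

$$E_i(n)=\sup_{z\notin\Omega}\frac{\operatorname{dist}_i\big(((1-\rho)I+\rho T_i)^nz,\ \Omega\big)}{\operatorname{dist}_i(z,\Omega)},\tag{5}$$

where $\operatorname{dist}_i$ is the distance for $\|\cdot\|_i$.

**Theorem 1.** *Assume $\gamma\le1$ and (4). Run both algorithms with the same $\rho_n\in[\rho_-,\rho_+]$, where $0\le\rho_-\le\rho_+\le2-\kappa$ and $\rho_+<2$. Set*

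$$c^2=\frac{2-\rho_-}{2-\rho_++\rho_-}.$$

*(i) Let $z_0=Rz'_0$ and $\delta=\|T_2z'_0-z'_0\|_2$. Then $\|Sz_n-z'_n\|_2\le2\sqrt{1+c^2}\,\delta$ for all $n$. If $\beta'=0$, then also*

$$\boxed{\ \|z_n-Rz'_n\|_1\le2c\,\delta\quad\text{for all }n.\ }\tag{6}$$

*(ii) Let $\gamma<1$ and $z_0=z'_0$. Then, for all $n$ and for $i=1,2$,*

$$\|z_n-z'_n\|_0\le2\chi\big(1+\sqrt{1+c^2}\big)\|T_iz_0-z_0\|_0.\tag{7}$$

*If all $\rho_n$ lie in $[0,1]$, the factor can be taken to be $6\chi$.*

*(iii) Let $\gamma<1$, $\Omega\ne\emptyset$ and $\rho_n=\rho\in\,]0,2-\kappa[$. Then, for $n\ge0$ and $k\ge1$,*

$$E_2(n+k)\le E_1(n)+\frac6{\sqrt{k\rho(2-\rho-\kappa)}},\tag{8}$$

*and the same holds with $E_1,E_2$ exchanged. One algorithm converges strongly from every starting point if and only if the other does.*

By (8), if one algorithm reaches relative error $\epsilon$ in $n$ iterations from every start, the other reaches $\epsilon+\eta$ in $n+O(\eta^{-2})$ iterations. The additive term depends only on $\eta,\rho,\kappa$, however ill-conditioned the problem is.

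For use in Sect. 4, we prove the theorem in a slightly wider setting.

- The operators $\tau^{-1}I$ and $\sigma^{-1}I$ may be replaced by strongly positive, bounded, self-adjoint operators $U$ and $V$. Thus $\|z\|^2_{1,2}=\langle Ux,x\rangle+\langle Vy,y\rangle\mp2\langle Lx,y\rangle$, and the reflections use the points $\tilde x,\tilde y$ defined by
$$U(x-\tilde x)-Cx-L^*y\in A\tilde x,\qquad V(y-\tilde y)-Dy+Lx\in B\tilde y.\tag{9}$$
- The operators $C$ and $D$ may be finite products of cocoercive operators, each with its own constant. The left side of (4) is then the corresponding weighted sum of squares.
- The norm $\|\cdot\|_0$ may be any Hilbert norm that satisfies (3) and makes $\mathcal X$ and $\mathcal Y$ orthogonal.

Let $|z|^2$ denote one quarter of the left side of (4). We identify $\mathcal X$ and $\mathcal Y$ with the coordinate subspaces of $\mathcal Z$. Then

$$|z|^2\le\tfrac\kappa2\|z\|_i^2,\qquad |u+v|^2=|u|^2+|v|^2\quad\text{for }u\in\mathcal X,\ v\in\mathcal Y.\tag{10}$$

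Note that $S-I$ takes values in $\mathcal X$, and $R-I$ in $\mathcal Y$. Exchanging the two blocks and replacing $L$ by $-L^*$ exchanges the two algorithms. Hence it suffices to prove (7) for $i=2$, and (iii) in one direction.

**Lemma 1.** *Let $\Delta$ denote the difference between the values of an expression at two points of $\mathcal Z$. Then*

$$\|\Delta Sz\|_2^2\le\|\Delta z\|_1^2+|\Delta(Sz-z)|^2,\qquad \|\Delta Rz\|_1^2\le\|\Delta z\|_2^2+|\Delta(Rz-z)|^2.$$

*Proof.* Let $a\in A\tilde x$ be the element given by (9). Expanding the squares and using $\langle\Delta\tilde x,\Delta a\rangle\ge0$, we get

$$\|\Delta Sz\|_2^2-\|\Delta z\|_1^2=4\langle\Delta\tilde x,\,U(\Delta\tilde x-\Delta x)+L^*\Delta y\rangle\le-4\langle\Delta\tilde x,\Delta Cx\rangle.$$

If $\beta>0$, cocoercivity bounds the right side by

$$-\tfrac4\beta\|\Delta Cx\|^2+4\|\Delta\tilde x-\Delta x\|\,\|\Delta Cx\|\le\beta\|\Delta\tilde x-\Delta x\|^2=|\Delta(Sz-z)|^2.$$

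If $\beta=0$, the right side is zero. For a product of cocoercive operators, apply this bound to each factor. The second inequality follows by symmetry. $\square$

Every quadratic form $Q$, definite or not, satisfies

$$Q\big((1-\lambda)a+\lambda b\big)=(1-\lambda)Q(a)+\lambda Q(b)-\lambda(1-\lambda)Q(b-a).\tag{11}$$

Together with (10), this gives the next lemma.

**Lemma 2.** *Let $i\in\{1,2\}$, $\eta\in\mathbb R$ and $0\le\lambda\le1-\kappa/2$. If $\|b\|_i^2\le\|a\|_i^2+|b-a|^2+\eta$, then*

$$\|(1-\lambda)a+\lambda b\|_i^2\le\|a\|_i^2+\lambda\eta-\lambda\big(1-\lambda-\tfrac\kappa2\big)\|b-a\|_i^2\le\|a\|_i^2+\lambda\eta.$$

Lemma 1 and (10) give $\|\Delta RSz\|_1^2\le\|\Delta z\|_1^2+|\Delta(RSz-z)|^2$, and likewise for $SR$. By Lemma 2, each iteration of Algorithm $i$ is therefore nonexpansive for $\|\cdot\|_i$. Moreover, for $\hat z\in\Omega$,

$$\|(1-\rho)z+\rho T_iz-\hat z\|_i^2\le\|z-\hat z\|_i^2-\rho(2-\rho-\kappa)\|T_iz-z\|_i^2.\tag{12}$$

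*Proof of Theorem 1.* Let $z_0=Rz'_0$. Define an auxiliary sequence by

$$w_0=z'_0,\qquad w_{n+1}=(1-\lambda_n)w_n+\lambda_nSz_n.$$

By (2), the pair $(w_n,z_n)$ is a convex combination of points of the graph of $R$. If it lay on that graph, $(w_n)$ would be the orbit of Algorithm 2. We measure how far it is from the graph and show that this defect is summable. Steps 2 and 3 below control the defect, and Step 4 propagates it.

By induction, $z_n-w_n\in\mathcal Y$. Put

$$q_n=Sz_n-w_n,\qquad r_n=RSz_n-z_n,\qquad e_n=w_n-z'_n,$$

so that $\|q_0\|_2=2\delta$. On $\mathcal Z\times\mathcal Z$, consider the quadratic form

$$Q(a,b)=\|a\|_2^2+|b-a|^2-\|b\|_1^2,$$

and let $Q_n=Q(q_n,r_n)$.

*Step 1: the graph of $R$.* By Lemma 1, $Q$ is nonnegative on the difference of any two points of the graph of $R$.

*Step 2: the defect.* Define $\varepsilon_0=0$ and

$$\varepsilon_{n+1}=(1-\lambda_n)\varepsilon_n+\lambda_n(1-\lambda_n)Q_n.\tag{13}$$

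We claim that

$$Q(w_n-p,\ z_n-Rp)\ge-\varepsilon_n\qquad\text{for every }p\in\mathcal Z.\tag{14}$$

This is a form of the transportation formula for enlargements of monotone operators [11]. For $n=0$ it is Step 1. Next,

$$(w_{n+1}-p,\ z_{n+1}-Rp)=(1-\lambda_n)(w_n-p,\ z_n-Rp)+\lambda_n(Sz_n-p,\ RSz_n-Rp).$$

The two pairs on the right differ by $(q_n,r_n)$, and $Q$ is nonnegative on the second. So (11) proves (14) by induction.

Taking $p=Sz_n$ in (14) gives

$$Q_n+\varepsilon_n\ge0.\tag{15}$$

Then (13) yields $\varepsilon_{n+1}\ge(1-\lambda_n)^2\varepsilon_n$, so $\varepsilon_n\ge0$ for all $n$.

*Step 3: the source of the defect telescopes.* We claim that

$$\lambda_nQ_n\le\|q_n\|_2^2-\|q_{n+1}\|_2^2.\tag{16}$$

This is clear if $\lambda_n=0$. Otherwise let $h=(Sz_{n+1}-Sz_n)/\lambda_n$, so that $q_{n+1}=(1-\lambda_n)q_n+\lambda_nh$. Since $z_{n+1}-z_n=\lambda_nr_n$, Lemma 1 and the definition of $Q_n$ give

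$$\|h\|_2^2\le\|r_n\|_1^2+|h-r_n|^2=\|q_n\|_2^2+|r_n-q_n|^2+|h-r_n|^2-Q_n.$$

Now $h-r_n\in\mathcal X$, while $r_n-q_n=(RSz_n-Sz_n)-(z_n-w_n)\in\mathcal Y$. By (10), the two middle terms add up to $|h-q_n|^2$. Lemma 2 with $\eta=-Q_n$ proves (16).

*Step 4: propagation.* Let $f=z_n-Rz'_n$ and $g=Sz_n-SRz'_n$, so that $e_{n+1}=(1-\lambda_n)e_n+\lambda_ng$. Inequality (14) with $p=z'_n$ reads

$$\|f\|_1^2\le\|e_n\|_2^2+|f-e_n|^2+\varepsilon_n.\tag{17}$$

Lemma 1 gives $\|g\|_2^2\le\|f\|_1^2+|g-f|^2$. Since $f-e_n\in\mathcal Y$ and $g-f\in\mathcal X$, it follows that $\|g\|_2^2\le\|e_n\|_2^2+|g-e_n|^2+\varepsilon_n$. By Lemma 2,

$$\|e_{n+1}\|_2^2\le\|e_n\|_2^2+\lambda_n\varepsilon_n.\tag{18}$$

*Step 5: a nonincreasing quantity.* Let $\lambda_\pm=\rho_\pm/2$ and $\theta=1-\lambda_++\lambda_-\in\,]0,1]$, so that $c^2=(1-\lambda_-)/\theta$. Add the nonnegative number $\lambda_n(\lambda_n-\lambda_-)(Q_n+\varepsilon_n)$ to the right side of (13). This gives

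$$\varepsilon_{n+1}\le\varepsilon_n-\theta\lambda_n\varepsilon_n+(1-\lambda_-)\lambda_nQ_n.$$

By (16) and (18), the left side of the following inequality is nonincreasing in $n$. Comparing with its initial value, we obtain

$$\theta\|e_n\|_2^2+\varepsilon_n+(1-\lambda_-)\|q_n\|_2^2\le4(1-\lambda_-)\delta^2.\tag{19}$$

In particular, $c^{-2}\|e_n\|_2^2+\|q_n\|_2^2\le4\delta^2$. Hence

$$\|q_n\|_2\le2\delta,\qquad \|e_n\|_2+\|q_n\|_2\le2\sqrt{1+c^2}\,\delta.\tag{20}$$

*Proof of (i).* The first bound follows from (20), since $Sz_n-z'_n=q_n+e_n$. If $\beta'=0$, then $|f-e_n|=0$ in (17). As $\theta\le1$, (19) gives $\|f\|_1^2\le4c^2\delta^2$.

*Proof of (ii).* Keep the notation above, and let $(\bar z_n)$ be the orbit of Algorithm 1 from $z'_0$. The vector $z_n-w_n$ is the $\mathcal Y$-component of $q_n$. So (3) and (20) give

$$\|z_n-z'_n\|_0\le\|q_n\|_0+\|e_n\|_0\le\chi\sqrt{1+c^2}\,\|q_0\|_0.$$

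By nonexpansiveness, $\|\bar z_n-z_n\|_0\le\chi\|w_0-z_0\|_0\le\chi\|q_0\|_0$. Adding the two bounds proves (7), because $q_0=2(T_2z'_0-z'_0)$. For $[\rho_-,\rho_+]=[0,1]$ we have $c^2=2$, and $2(1+\sqrt3)<6$.

*Proof of (iii).* Here we can take $c^2=1-\rho/2\le1$. Let $d_0=\operatorname{dist}_2(z'_0,\Omega)$. The numbers $\delta_k=\|T_2z'_k-z'_k\|_2$ are nonincreasing, so (12) gives

$$\delta_k\le d_0\big/\sqrt{k\rho(2-\rho-\kappa)}.$$

Apply the preceding steps with $z'_k$ in place of $z'_0$, so that now $z_0=Rz'_k$. The vector $Rz'_k-z'_k$ is a component of $q_0$, and $Sz_n-z_n$ is a component of $q_n$. By (10) and (20), both have seminorm $|\cdot|$ at most $\sqrt2\,\delta_k$. Since $R$ and $S$ fix $\Omega$, Lemma 1 gives

$$\operatorname{dist}_1(z_0,\Omega)\le d_0+\sqrt2\,\delta_k,\qquad \operatorname{dist}_2(Sz_n,\Omega)\le\operatorname{dist}_1(z_n,\Omega)+\sqrt2\,\delta_k.$$

By (i), $\|Sz_n-z'_{k+n}\|_2\le2\sqrt2\,\delta_k$. As $E_1(n)\le1$, we conclude that

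$$\operatorname{dist}_2(z'_{k+n},\Omega)\le E_1(n)\,d_0+4\sqrt2\,\delta_k,$$

which proves (8).

Finally, suppose that every orbit of Algorithm 1 converges strongly. By (ii), for each $k$ the sequence $(z'_{k+n})_n$ stays within $O(\delta_k)$ of a convergent sequence. Since $\delta_k\to0$, the sequence $(z'_n)$ is Cauchy. $\square$

The order of magnitude in (7) cannot be improved. Take $\mathcal X=\mathcal Y=\mathbb R$, $L=1$, $F=G=H=0$ and $\rho_n=1$. The two algorithms stop after one step, at $(x_0-\tau y_0,0)$ and $(x_0+\tau y_0,0)$ respectively.

The limiting case $\gamma=1$ yields a statement about any two nonexpansive maps.

**Corollary 1.** *Let $\mathsf R,\mathsf S$ be nonexpansive self-maps of a Hilbert space $\mathcal H$, and let $\lambda\in[0,1[$. For all $u\in\mathcal H$ and $n\ge0$,*

$$\big\|\big((1-\lambda)I+\lambda\mathsf{RS}\big)^n\mathsf Ru-\mathsf R\big((1-\lambda)I+\lambda\mathsf{SR}\big)^nu\big\|\le\sqrt{1-\lambda}\,\|\mathsf{SR}u-u\|.$$

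*In particular, let $A,B$ be maximal monotone, $R_A=2J_A-I$ and $T_{A,B}=\frac12(I+R_BR_A)$. Then*

$$\|T_{B,A}^nR_Au-R_AT_{A,B}^nu\|\le\sqrt2\,\|T_{A,B}u-u\|.\tag{21}$$

*Proof.* By Minty's theorem, $\mathsf S=2J_A-I$ and $\mathsf R=I-2J_B$ for some maximal monotone $A,B$. Take $\mathcal X=\mathcal Y=\mathcal H$, $L=I$, $C=D=0$, $\tau=\sigma=1$ and $\kappa=0$. With $\pi_1z=x-y$ and $\pi_2z=x+y$, we have

$$\|z\|_i=\|\pi_iz\|,\qquad \pi_2S=\mathsf S\pi_1,\qquad \pi_1R=\mathsf R\pi_2.$$

The first claim is thus (6) with $\rho_n=2\lambda$. The second is its case $\lambda=\frac12$, applied to two reflected resolvents. $\square$

The best constant in (21) is at least $1$: take $\mathcal H=\mathbb R$, $R_A$ the absolute value, $R_B\equiv\frac12$, $u=-\frac12$ and $n=1$. We do not know its exact value.

## 4 Variants

We now allow several primal and dual blocks. Let $\Gamma$ be a finite bipartite graph, whose two classes of vertices index the primal and the dual blocks. Vertex $j$ carries a Hilbert space $\mathcal Z_j$, a maximal monotone operator $A_j$, a $\beta_j^{-1}$-cocoercive operator $C_j$ and a step size $\tau_j>0$. The couplings $K_{jk}=-K_{kj}^*:\mathcal Z_k\to\mathcal Z_j$ are bounded and linear, and vanish unless $jk$ is an edge. The problem is

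$$\text{Find }\hat z\text{ such that}\quad0\in A_j\hat z^j+C_j\hat z^j+\sum_kK_{jk}\hat z^k\quad\text{for every }j.\tag{22}$$

This includes the optimality system for minimizing $\sum_j(F_j+G_j)(x^j)+\sum_iH_i(\sum_jL_{ij}x^j)$. The parallel algorithms of [1, Sect. 4] correspond to a star.

Each total order $\prec$ on the vertices defines an algorithm.

**Algorithm 3.** From $z_0$, iterate, for $n\ge0$,

$$\left|\begin{array}{l}1.\quad\text{For each }j,\text{ in the order }\prec,\\ \qquad\tilde z^j_{n+1}=J_{\tau_jA_j}\Big(z_n^j-\tau_jC_jz_n^j-\tau_j\sum_{k\prec j}K_{jk}(2\tilde z_{n+1}^k-z_n^k)-\tau_j\sum_{k\succ j}K_{jk}z_n^k\Big)\\ 2.\quad z_{n+1}=\rho_n\tilde z_{n+1}+(1-\rho_n)z_n\end{array}\right.$$

For an edge $jk$, put $s_{jk}=1$ if $k\prec j$, and $s_{jk}=-1$ otherwise. The algorithm depends on the order only through these signs. Let $P$ be the self-adjoint operator with blocks $P_{jj}=\tau_j^{-1}I$ and $P_{jk}=s_{jk}K_{jk}$. Write $A$, $C$, $K$ for the assembled operators. The map $T:z_n\mapsto\tilde z_{n+1}$ is characterized by

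$$P(z-Tz)-Cz\in(A+K)Tz,\tag{23}$$

so this is again the preconditioned forward-backward scheme of [1].

Let $\|z\|_0^2=\sum_j\|z^j\|^2/\tau_j$ and $\|z\|_P^2=\langle Pz,z\rangle$. We call the order *admissible*, with constants $\gamma,\kappa\in[0,1[$, if for all $z$

$$(1-\gamma)\|z\|_0^2\le\|z\|_P^2\le(1+\gamma)\|z\|_0^2,\qquad\sum_j\beta_j\|z^j\|^2\le2\kappa\|z\|_P^2.\tag{24}$$

All orders are admissible if the matrix with diagonal entries $1/\tau_j-\beta_j/2$ and off-diagonal entries $-\|K_{jk}\|$ is positive definite. For the star of [1], this is its condition $1/\tau-\sigma\sum_i\|L_i\|^2>\beta/2$.

We define $\chi$ as before, and $E(n)$ as in (5) with the norm $\|\cdot\|_P$. We set $N=\min\{n:E(n)\le\frac12\}$. Primes refer to a second order $\prec'$.

The *circulation* of $\prec$ around a cycle $j_0,j_1,\dots,j_\ell=j_0$ of $\Gamma$ is the integer

$$\nu=\sum_{t=0}^{\ell-1}s_{j_tj_{t+1}}.$$

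It is zero when all primal blocks come first, and also when all dual blocks come first. The same invariant classifies reorientations of graphs [12] and conjugacy of Coxeter elements [13]. It also underlies Young's consistent orderings for linear relaxation methods [14], of which the next theorem can be seen as a nonlinear counterpart.

**Theorem 2.** *Suppose that $\prec$ and $\prec'$ have the same circulation around every cycle, and that $\prec$ is admissible. Let $d$ be the largest diameter of a connected component of $\Gamma$. Then $\prec'$ is admissible with the same constants. For a common starting point and common $\rho_n\in[0,1]$,*

$$\boxed{\ \|z_n-z'_n\|_0\le12\,d\,\chi^3\,\|Tz_0-z_0\|_0\quad\text{for all }n.\ }\tag{25}$$

*If (22) has a solution and $\rho_n=\rho\in\,]0,1]$, then for $n\ge0$ and $k\ge1$,*

$$E'(n+dk)\le E(n)+\frac{6d}{\sqrt{k\rho(2-\rho-\kappa)}}.\tag{26}$$

*Proof.* Call a *flip* the operation of moving an initial segment of an order to its end.

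We first show that at most $d$ flips, combined with rearrangements that preserve all signs, turn $\prec$ into $\prec'$. This is essentially Pretzel's argument [12]. The antisymmetric edge function $(s'_{jk}-s_{jk})/2$ has values in $\{-1,0,1\}$ and sums to zero around every cycle. It therefore equals $\varphi_j-\varphi_k$ for an integer-valued $\varphi$. Normalize $\varphi$ to have minimum $0$ on each component, so that $\max\varphi\le d$.

If $\max\varphi>0$, let $\mathcal I$ be the set where the maximum is attained. For an edge $jk$ with $j\in\mathcal I$ and $k\notin\mathcal I$, we have $\varphi_j-\varphi_k=1$, hence $j\prec k$. So $\mathcal I$ can be brought to the front without changing any sign. Flipping it reverses exactly the signs of the edges leaving $\mathcal I$. This replaces $\varphi$ by $\varphi-1_{\mathcal I}$ and lowers the maximum by one, which proves the claim.

Now consider one flip. Let $\mathcal X$ be the product of the spaces indexed by $\mathcal I$, and $\mathcal Y$ the product of the others. The flip conjugates $P$ by $(x,y)\mapsto(-x,y)$, so it preserves (24). Let $U,V$ be the diagonal blocks of $P$, and let $L=-K_{\mathcal Y\mathcal X}$. Absorb the bounded skew operators $K_{\mathcal X\mathcal X}$ and $K_{\mathcal Y\mathcal Y}$ into the maximal monotone operators of the two groups. By (23), the algorithms before and after the flip are Algorithms 1 and 2 in the setting (9). Thus Theorem 1 applies to each flip. Iterating (8) gives (26), since $E'$ is nonincreasing.

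To obtain (25), we compare the first steps of two admissible orders. Let $r=Tz-z$ and $r'=T'z-z$. By (23) and the monotonicity of $A+K$,

$$\langle Pr,r\rangle+\langle P'r',r'\rangle\le\langle Pr,r'\rangle+\langle P'r',r\rangle.$$

Hence $(1-\gamma)\|r'\|_0^2\le2(1+\gamma)\|r\|_0\|r'\|_0$, that is,

$$\|T'z-z\|_0\le2\chi^2\|Tz-z\|_0.\tag{27}$$

This applies to every intermediate order. By Theorem 1(ii), each flip moves the orbit by at most $6\chi\cdot2\chi^2\|Tz_0-z_0\|_0$. Summing over the flips gives (25). $\square$

The condition on the circulations is necessary.

**Theorem 3.** *Let $\rho_n=1$. Suppose that $\prec$ and $\prec'$ have circulations $\nu\ne\nu'$ around some cycle. There is a constant $b>0$ such that, for all small $\epsilon>0$, there are finite-dimensional linear problems (22) on $\Gamma$ as follows. In each, $\tau_j=1$, $C_j=0$, and all orders are admissible with $\gamma=\frac34$ and $\kappa=0$.*

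*(i) One is the optimality system of a convex quadratic program, with a common starting point for which*

$$\|Tz_0-z_0\|_0\le b\epsilon\qquad\text{and}\qquad\sup_n\|z_n-z'_n\|_0\ge1/b.$$

*(ii) One has a unique solution and satisfies*

$$N'\le b/\epsilon\qquad\text{and}\qquad N\ge1/(b\epsilon^2).$$

*If $\nu'\ne-\nu$, it too can be chosen to come from a convex quadratic program.*

*The quadratic gap is the largest possible: on every solvable problem (22), any two orders that are admissible with constants $\gamma,\kappa$ satisfy $N\le24\chi^8N'^2/(1-\kappa)$.*

The examples rely on a standard first-order perturbation argument, which we include.

**Lemma 3.** *In a Euclidean space, let $M_0$ be skew and $M_1$ linear and monotone. Let $P_\epsilon=\bar P+O(\epsilon)$ be self-adjoint, with $\bar P$ positive definite. Put $M_\epsilon=M_0+\epsilon M_1$ and $T_\epsilon=(P_\epsilon+M_\epsilon)^{-1}P_\epsilon$. Let $\Pi$ be the $\bar P$-orthogonal projector onto $\mathcal N=\ker M_0$, and define $\Theta:\mathcal N\to\mathcal N$ by*

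$$\langle\bar P\Theta v,v'\rangle=\langle M_1v,v'\rangle\qquad\text{for }v,v'\in\mathcal N.$$

*Then, as $\epsilon\downarrow0$ and uniformly in $n$,*

$$\|T_\epsilon^nv-e^{-n\epsilon\Theta}v\|=O(\epsilon+n\epsilon^2)\|v\|\qquad\text{for }v\in\mathcal N.\tag{28}$$

*Moreover, $T_\epsilon^{\lfloor t/\epsilon\rfloor}\to e^{-t\Theta}\Pi$ in operator norm for each $t>0$.*

*Proof.* The map $T_\epsilon$ is nonexpansive for the $P_\epsilon$-norm, and $e^{-t\Theta}$ is nonexpansive for the $\bar P$-norm. For $v\in\mathcal N$, the vector $\bar P\Theta v-M_1v$ lies in $\mathcal N^\perp=\operatorname{ran}M_0$. So it equals $M_0\Xi v$ for a linear map $\Xi$ defined on $\mathcal N$.

Set $Wv=v+\epsilon\Xi v$. Then $M_\epsilon W=\epsilon P_\epsilon W\Theta+O(\epsilon^2)$. Add $P_\epsilon W$ to both sides and apply the uniformly bounded operator $(P_\epsilon+M_\epsilon)^{-1}$. This gives $W=T_\epsilon W(I+\epsilon\Theta)+O(\epsilon^2)$, hence

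$$T_\epsilon W=We^{-\epsilon\Theta}+O(\epsilon^2).$$

Telescoping proves (28).

The operator $\bar P^{-1}M_0$ is skew for the $\bar P$-inner product, with kernel $\mathcal N$. So the limit $T_0=(I+\bar P^{-1}M_0)^{-1}$ is a strict contraction of $\ker\Pi$. For fixed $k$, we have $T_\epsilon^k\to T_0^k$. Using nonexpansiveness and then letting $k\to\infty$, we get $T_\epsilon^{\lfloor t/\epsilon\rfloor}(I-\Pi)\to0$. With (28), this proves the last claim. $\square$

*Proof of Theorem 3.* Label the cycle by $j\in\mathbb Z/2h\mathbb Z$, with $h\ge2$ and the even vertices primal. Give every vertex outside the cycle the space $\{0\}$. Vertex $j$ of the cycle carries a coordinate $u_j\in\mathbb C$, and vertex $1$ carries one more coordinate $\xi\in\mathbb C$. We regard $\mathbb C$ as a real Euclidean plane.

Put $a=\nu/(4h)$ and $a'=\nu'/(4h)$. For a parameter $\alpha\in\{1,2\}$, let $\vartheta_j=\mathrm i(\alpha-1/\alpha)$ for even $j$, and $\vartheta_j=1$ for odd $j$. Define $M_\epsilon=M_0+\epsilon M_1$ by

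$$(M_\epsilon z)_j=\tfrac14(u_{j+1}-u_{j-1})+\epsilon\Big[\tfrac{\mathrm i\alpha a}2(u_{j+1}+u_{j-1})+\vartheta_ju_j+\sqrt h\,\xi\,1_{j=0}\Big],\qquad(M_\epsilon z)_\xi=-\epsilon\sqrt h\,u_0.$$

The diagonal terms $\epsilon\vartheta_ju_j$ are monotone and define the $A_j$. The remaining terms are skew, are supported on the edges of the cycle, and define $K$. For every order, $\|P-I\|\le\frac12+O(\epsilon)$, which gives admissibility for small $\epsilon$.

When $\alpha=1$, the primal $A_j$ vanish and the dual ones are the gradients of $\frac\epsilon2|u_j|^2$. The problem is then the optimality system of a least-squares problem under the constraint $u_0=0$.

By (23), Lemma 3 applies to both orders. The kernel $\mathcal N$ consists of the vectors with $u_j=x$ for even $j$, $u_j=y$ for odd $j$, and $\xi=\sqrt h\,\eta$, where $(x,y,\eta)\in\mathbb C^3$. For such a vector $v$,

$$\langle\bar P'v,v\rangle=h\big(|x|^2+|y|^2+|\eta|^2+2a'\operatorname{Re}(x\bar y)\big),\qquad\langle M_1v,v\rangle=h|y|^2.\tag{29}$$

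The flow $\dot v=-\Theta'v$ of the order $\prec'$ is

$$\dot x+a'\dot y+\mathrm i\alpha ay+\mathrm i(\alpha-\tfrac1\alpha)x+\eta=0,\qquad\dot y+a'\dot x+\mathrm i\alpha ax+y=0,\qquad\dot\eta=x.\tag{30}$$

The flow $\dot v=-\Theta v$ is the same with $a$ in place of $a'$. Substitution shows that, for $v_0=(1,0,\mathrm i/\alpha)$,

$$e^{-t\Theta}v_0=e^{-\mathrm i\alpha t}v_0.\tag{31}$$

*(i)* Take $\alpha=1$ and $z_0=v_0$. The curve (31) violates the second equation of (30), because $a\ne a'$. So $e^{-t\Theta}v_0\ne e^{-t\Theta'}v_0$ for some $t>0$. By Lemma 3, the two orbits stay a fixed distance apart at $n=\lfloor t/\epsilon\rfloor$ as $\epsilon\downarrow0$. By (28) with $n=1$, the first step is $O(\epsilon)$.

*(ii)* Take $\alpha=1$ if $\nu'\ne-\nu$, and $\alpha=2$ otherwise. In the second case $\nu\ne0$. In both cases, $a'\notin\{a,-\alpha^2a\}$.

By (29), the eigenvalues of the complex-linear map $\Theta'$ have nonnegative real part, and an eigenvector for a purely imaginary eigenvalue $\mathrm i\mu$ has $y=0$. For such an eigenvector, the first and third equations of (30) force $x\ne0$ and

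$$\mu^2-(\alpha-1/\alpha)\mu-1=0,\qquad\text{that is,}\quad\mu\in\{\alpha,-1/\alpha\}.$$

The second equation gives $\mu a'=\alpha a$, hence $a'\in\{a,-\alpha^2a\}$. This was excluded, so $e^{-t\Theta'}\to0$ as $t\to\infty$.

Fix $t$ such that $e^{-t\Theta'}\Pi'$ has $\bar P'$-norm at most $\frac14$. By Lemma 3, for small $\epsilon$ the operator $T'^{\lfloor t/\epsilon\rfloor}$ has $P'$-norm at most $\frac12$. Hence $0$ is the only solution and $N'\le t/\epsilon$.

For the order $\prec$, (28) and (31) give

$$\|T^nv_0\|_P\ge\big(1-O(\epsilon+n\epsilon^2)\big)\|v_0\|_P.$$

So $N$ is at least a fixed multiple of $\epsilon^{-2}$.

*Optimality of the exponent.* Let $\Omega$ be the solution set, and suppose that $N'<\infty$. The argument leading to (12) applies to every admissible order, since Algorithm 3 has the two-block form for any split of the order into two segments. In particular, $T'$ is nonexpansive for $\|\cdot\|_{P'}$, so

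$$\operatorname{dist}_{P'}(z,\Omega)\le\tfrac12\operatorname{dist}_{P'}(z,\Omega)+N'\|T'z-z\|_{P'}.$$

By (24) and (27), it follows that $\operatorname{dist}_P(z,\Omega)\le4\chi^4N'\|Tz-z\|_P$. Then (12) with $\rho=1$ gives

$$\operatorname{dist}_P(Tz,\Omega)^2\le\Big(1-\frac{1-\kappa}{16\chi^8N'^2}\Big)\operatorname{dist}_P(z,\Omega)^2.$$

Since $16\ln4+1<24$, the stated bound follows. $\square$

Suppose that $\Gamma$ has a cycle of length $\ell$. Updating its vertices consecutively gives circulation $\pm(\ell-2)\ne0$, while updating all primal blocks first gives $0$. By Theorem 3(ii), either of these two orders can be quadratically slower than the other on a convex quadratic problem. Together with Theorem 2, this gives the final statement.

**Corollary 2.** *A bound of the form (25) holds for all pairs of admissible orders, on all problems (22) over $\Gamma$, if and only if $\Gamma$ is a forest.*

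This applies in particular to the problem $\min_xF(x)+G(x)+\sum_{i=1}^mH_i(L_ix)$ of [1]. Under the step-size condition given there, each dual variable may be placed before or after the primal one. All $2^m$ resulting algorithms satisfy (25) and (26) with $d\le2$.
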